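# Learning under Random Attribute Noise: A Characterization by Sensitivity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Random attribute noise is among the oldest noise models in learning theory: the attributes of the training examples are flipped at random, and the learner is tested on clean inputs. A general sufficient condition for distribution-free learning in this model has been known since 1995, but a matching necessary condition has been missing. We show that the governing parameter is sensitivity. First, at any fixed noise rate, agnostic learning of a class $\mathcal C$ of sensitivity $s$ takes between $\exp(\Omega(s^{1/3}))$ and $\exp(O(s^2))\log|\mathcal C|$ examples, and both exponents are optimal. Second, for classes closed under complement and under adding irrelevant attributes, even PAC learning takes $\exp(s^{\Omega(1)})$ examples. Such a class is therefore learnable from quasi-polynomially many examples exactly when its concepts are decision trees of polylogarithmic depth. It is then also agnostically learnable in quasi-polynomial time. Third, the largest noise rate that can be tolerated with polynomially many examples is $1/s$, up to polylogarithmic factors. The lower bounds hold for improper learners that know the noise and have unlimited time.

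**Keywords:** learning theory, attribute noise, Markov kernels, loss correction, sensitivity

## 1. Introduction

Attributes are measured, and measurements contain errors. A learner that seeks the relation between the true attributes and the label must find it in records where almost every example has some wrong entries. The corresponding problem for labels is well understood. Random label noise at a known constant rate can be removed by correcting the loss, and the VC dimension continues to decide what is learnable (Angluin and Laird, 1988; Natarajan et al., 2013).

Attribute noise has been harder to understand. Shackelford and Volper (1988) introduced the model and learned $k$-DNF formulas at a known noise rate. Goldman and Sloan (1995) asked whether PAC algorithms can tolerate such noise, and showed that conjunctions can be learned even when the common rate is unknown. Decatur and Gennaro (1995) gave a general sufficient condition: a class tolerates attribute noise if it is learnable from statistical queries that each view only a few attributes.

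Less is known about necessary conditions. Bshouty et al. (2003) give one for the uniform distribution. Cheraghchi et al. (2020) ask for a VC-like parameter in a list-learning variant with unknown rates. Kou et al. (2026) ask which classes can be learned from erased attributes, and answer for halfspaces with a margin. To our knowledge, the basic question in the original model has remained open:

> *Which concept classes can be learned, under every input distribution, when the attributes are flipped at a known rate?*

We answer it up to quasi-polynomial factors. The answer covers all classes in the agnostic model, and all classes with two common closure properties in the PAC model.

### 1.1 Motivations, Approach, and Contributions

*Table 1: The closest results on corrupted attributes.*

| Work | Scope | Result |
|---|---|---|
| Decatur and Gennaro (1995) | every distribution | small-view queries are sufficient |
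| Bshouty et al. (2003) | uniform distribution | bounds through a Fourier-analytic distance |
| De et al. (2017); Polyanskiy et al. (2017) | estimating the mass of one point | $\exp(\Theta(n^{1/3}))$ examples |
| Kou et al. (2026) | margin halfspaces, erasures | tight exponent of the sample complexity |
| This paper | general classes, every distribution | small sensitivity is necessary and sufficient |

Our approach has two steps. We show by duality that any successful learner yields a bounded corrected loss. We then show that the expectation of such a loss is close to a low-degree polynomial on a large random subcube through any given point. Choosing a sensitive point turns lower bounds on degree into lower bounds on sample size.

**C1 Agnostic Learning of Arbitrary Classes.** At noise rate $\eta$, a class of sensitivity $s$ needs $\exp(\Omega((\eta s)^{1/3}))$ examples (Theorem 9). The sensitivity theorem of Huang (2019) gives a converse (Proposition 15). Neither exponent can be improved (Proposition 18).

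**C2 PAC Learning.** For any function $f$, distinguishing $f$ on one block of attributes from its complement on another needs $\exp(\Omega((\eta s(f))^{1/11}))$ examples (Theorem 13). For unate concepts, we prove a converse to the theorem of Shackelford and Volper (Theorem 14).

**C3 A Characterization.** Under the two closure properties, and at the quasi-polynomial scale, the condition of Decatur and Gennaro is necessary. PAC and agnostic learnability coincide, and so do statistical and computational learnability (Theorem 16). We also locate the largest tolerable noise rate (Corollary 17).

## 2. Technical Background

### 2.1 Attribute Noise as a Markov Kernel

Let $X=\{0,1\}^n$. For $x\in X$ and $S\subseteq[n]$, let $x^S$ be $x$ with the coordinates in $S$ flipped.

**Definition 1.** Let $N_0,N_1$ be probability measures on a measurable space. Their **attribute kernel** is $K(x,\cdot)=N_{x_1}\otimes\dots\otimes N_{x_n}$. It has **level** $\gamma>0$ if both $\chi^2(N_1\|N_0)$ and $\chi^2(N_0\|N_1)$ are at most $1/\gamma$.

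**Example 2.** For bit flips at rate $\eta\in(0,1/2)$, put $\rho=1-2\eta$. Both divergences equal $\rho^2/(\eta(1-\eta))\le 1/\eta$, so the kernel has level $\eta$. Asymmetric flips with both rates in $(0,1)$ and additive Gaussian noise also have a positive level.

The kernel acts on bounded functions by $Kg(x)=\int g(z)K(x,dz)$. It acts on signed measures $\omega\in\mathbb R^X$ by $\omega K=\sum_x\omega(x)K(x,\cdot)$. These actions are adjoint. Writing $\mathcal G=\{Kg:|g|\le1\}$, the total variation norm therefore satisfies

$$\|\omega K\|=\max_{\varphi\in\mathcal G}\langle\omega,\varphi\rangle. \tag{1}$$

The set $\mathcal G\subset\mathbb R^X$ is convex and compact, being a weak-* continuous linear image of the unit ball of $L^\infty$. The distance $\mathrm{TV}$ between probability measures is half the norm of their difference.

### 2.2 Learning from Corrupted Attributes

Let $P$ be a distribution on $X\times\{0,1\}$. Its corrupted version $\tilde P$ is the law of $(z,y)$, where $(x,y)\sim P$ and $z\sim K(x,\cdot)$. A learner knows $K$, receives independent examples from $\tilde P$, and outputs any $h:X\to\{0,1\}$. It is judged by the clean error $\mathrm{err}_P(h)=P(h(x)\ne y)$.

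**Definition 3.** Let $\mathcal C$ be a nonempty class of Boolean functions on $X$. A learner is **agnostic with accuracy $\varepsilon$** if, for every $P$, with probability at least $3/4$,
$$\mathrm{err}_P(h)\le\min_{f\in\mathcal C}\mathrm{err}_P(f)+\varepsilon .$$
A **PAC** learner must meet this guarantee only when the minimum is zero. The least sample sizes $m\ge1$ for $\varepsilon=1/10$ are denoted $m_{\rm ag}(\mathcal C)$ and $m_{\rm pac}(\mathcal C)$.

We use Le Cam's two-point argument in the following form.

**Lemma 4.** Suppose a learner with $m$ examples meets its guarantee on $P$ and on $P'$, and $\mathrm{TV}(\tilde P,\tilde P')<1/(2m)$. Then a single hypothesis satisfies the error bounds for both.

*Proof.* Run the learner on $\tilde P$. Its output satisfies the bound for $P$ with probability at least $3/4$. It satisfies the bound for $P'$ with probability at least $3/4-m\,\mathrm{TV}(\tilde P,\tilde P')>1/4$. The two events intersect. ∎

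### 2.3 Sensitivity and Polynomials

**Definition 5.** The **sensitivity** of a function $F$ on $X$, and of a class $\mathcal C$, are
$$s(F)=\max_x\big|\{i:F(x^{\{i\}})\neq F(x)\}\big|,\qquad s(\mathcal C)=\max_{f,f'\in\mathcal C}s(f-f').$$

Differences appear because a class with one member needs no learning. We always have $s(\mathcal C)\le2\max_f s(f)$. If $\mathcal C$ contains a constant or is closed under complement, then also $s(\mathcal C)\ge\max_f s(f)$.

Let $\deg(f)$ be the real degree of a Boolean function, and $D(f)$ its decision-tree depth. We use

$$\deg(f)\le s(f)^2,\qquad s(f)\le D(f)\le2\deg(f)^3. \tag{2}$$

The first inequality is due to Huang (2019), and the last to Midrijanis (2004).

The next lemma is a form of the symmetrization argument of Nisan and Szegedy (1994). For disjoint sets $B_1,\dots,B_r$ and $J\subseteq[r]$, write $B_J=\bigcup_{j\in J}B_j$.

**Lemma 6.** Let $q$ be a polynomial of degree at most $d$, let $x\in X$, and let $B_1,\dots,B_r$ be disjoint.

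1. If all the values $q(x^{B_J})$ lie in an interval of length $\Lambda$, then $\big|\sum_j(q(x^{B_j})-q(x))\big|\le\Lambda d^2$.
2. If all these values lie in $[0,q(x)]$, with $q(x)\ge1$ and $q(x^{B_j})\le2/3$ for every $j$, then $r\le3d^2$.

*Proof.* Put each $j$ in $J$ independently with probability $\theta$, and let $\Phi(\theta)=\mathbb E\,q(x^{B_J})$. Then $\Phi$ is a polynomial of degree at most $d$, and it maps $[0,1]$ into the given interval. The sum in part 1 is $\Phi'(0)$, so Markov's inequality for polynomials proves part 1. For part 2, take $\Lambda=q(x)$ and note that each summand is at most $-q(x)/3$. ∎

## 3. The Structure of Corrected Losses

The risk difference between two concepts is

$$\mathrm{err}_P(f)-\mathrm{err}_P(f')=\mathbb E_P\big[(1-2y)(f-f')(x)\big]. \tag{3}$$

If $Kg$ is close to $f-f'$, then $(1-2y)g(z)$ is a corrected loss that estimates (3) from corrupted data. We therefore study which functions have the form $Kg$ with $g$ bounded.

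**Lemma 7 (Restriction to a subcube).** Let $K$ have level $\gamma$, and let $|g_0|,|g_1|\le M$. Fix $x\in X$ and $I\subseteq[n]$. Let $d,t$ be positive integers with
$$t\le|I|,\qquad 12t^2\le\gamma|I|d .$$
Then there are a set $R\subseteq I$ of size $t$ and polynomials $p_0,p_1$ of degree at most $d$ such that
$$|Kg_b(x^U)-p_b(x^U)|\le2^{1-d}M\qquad\text{for all }U\subseteq R,\ b\in\{0,1\}.$$

*Proof.* Let $g$ be either function, and draw $z\sim K(x,\cdot)$. The variables
$$r_i=\frac{dN_{1-x_i}}{dN_{x_i}}(z_i)-1$$
are independent, with mean zero and variance at most $1/\gamma$. Put $r_S=\prod_{i\in S}r_i$ and $c_S=\mathbb E[g(z)r_S]$. A change of measure gives

$$Kg(x^U)=\mathbb E\Big[g(z)\prod_{i\in U}(1+r_i)\Big]=\sum_{S\subseteq U}c_S. \tag{4}$$

The $r_S$ are orthogonal, and $\mathbb E\,r_S^2\le\gamma^{-|S|}$. Bessel's inequality therefore gives $\sum_S\gamma^{|S|}c_S^2\le M^2$. Write $a=|I|$. By Cauchy–Schwarz, for every $j\ge1$,
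$$\sum_{S\subseteq I,\,|S|=j}|c_S|\le M\binom aj^{1/2}\gamma^{-j/2}\le M\Big(\frac{ea}{\gamma j}\Big)^{j/2}.$$

Choose $R$ uniformly among the subsets of $I$ of size $t$. It contains a given set of size $j$ with probability at most $(t/a)^j$. Hence
$$\mathbb E_R\sum_{S\subseteq R,\,|S|>d}|c_S|\;\le\; M\sum_{j>d}\Big(\frac{et^2}{\gamma aj}\Big)^{j/2}\le M\sum_{j>d}\Big(\frac e{12}\Big)^{j/2}\le2^{-d}M .$$
For some $R$, the tail sums of $g_0$ and $g_1$ therefore add up to at most $2^{1-d}M$. Define $p_b$ by keeping the terms with $|S|\le d$ in (4). It has degree at most $d$ in the indicator vector of $U$, and hence in the coordinates of $x^U$. ∎

From now on we write
$$d(m)=\lceil\log_2(80m)\rceil .$$
We apply the lemma with $M=2m$ and $d=d(m)$, so the error is at most $1/20$. If $\gamma\le1$ and $L\ge d$ is an integer, then

$$\gamma|I|>48L^2/d\quad\Longrightarrow\quad\text{Lemma 7 applies with }t=L+1. \tag{5}$$

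Indeed, in this case $|I|>48L\ge t$ and $12t^2\le48L^2<\gamma|I|d$.

The restriction preserves sensitive coordinates, although it may destroy sensitive blocks. This is why our lower bounds involve sensitivity, and why their converses use Huang's theorem.

## 4. Consequences of Attribute Noise: Lower Bounds

Throughout this section, $K$ is any attribute kernel of level $\gamma\le1$.

### 4.1 Agnostic Learning

We first show that a learner yields a corrected loss, whatever its internal method.

**Lemma 8.** Let $m=m_{\rm ag}(\mathcal C)$. For all $f,f'\in\mathcal C$ there is $g$ with $|g|\le2m$ and $|Kg-(f-f')|\le1/5$ on $X$.

*Proof.* Take $\omega\in\mathbb R^X$ with $\|\omega\|_1=1$. Let $P$ draw $x$ from $|\omega|$ and label it $1$ exactly when $\omega(x)>0$. Let $P'$ have the same inputs and the opposite labels. Then $\mathrm{TV}(\tilde P,\tilde P')=\|\omega K\|$, and $\mathrm{err}_P(h)+\mathrm{err}_{P'}(h)=1$ for every $h$.

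If $\|\omega K\|<1/(2m)$, Lemma 4 gives
$$1\le\mathrm{err}_P(f)+\mathrm{err}_{P'}(f')+\tfrac15=1-\langle\omega,f-f'\rangle+\tfrac15 .$$
Otherwise $\langle\omega,f-f'\rangle\le1\le2m\|\omega K\|$. By homogeneity, every $\omega\in\mathbb R^X$ satisfies
$$\langle\omega,f-f'\rangle\le\tfrac15\|\omega\|_1+2m\|\omega K\| .$$
By (1), the right side is the support function of the compact convex set $[-\frac15,\frac15]^X+2m\mathcal G$. Hence $f-f'$ lies in that set. ∎

**Theorem 9 (Arbitrary classes).** For every class $\mathcal C$, with $m=m_{\rm ag}(\mathcal C)$,
$$\gamma\,s(\mathcal C)\le2400\,d(m)^3 .$$

*Proof.* Put $d=d(m)$. Choose $\Delta=f-f'$ and a point $x$ that attain $s(\mathcal C)$. After exchanging $f$ and $f'$ if needed, there is a set $I$ with $|I|\ge s(\mathcal C)/2$ such that $\Delta(x^{\{i\}})\ge\Delta(x)+1$ for all $i\in I$.

Suppose the claim fails. Then $\gamma|I|>1200d^3$, so (5) holds with $L=5d^2$. Lemmas 8 and 7 give $R\subseteq I$ of size $5d^2+1$, and a polynomial $p$ of degree at most $d$, such that $|p-\Delta|\le1/4$ on $\{x^U:U\subseteq R\}$.

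On this subcube $p$ takes values in $[-5/4,5/4]$. Moreover, $p(x^{\{i\}})-p(x)\ge1/2$ for every $i\in R$. Lemma 6(1) gives $|R|/2\le\frac52d^2$, a contradiction. ∎

### 4.2 PAC Learning

The proof of Lemma 8 uses arbitrary labels. A PAC learner need not handle those, and it yields only a one-sided correction.

**Definition 10.** A **$b$-correction** of $f$ of size $M$ is a function $g$ with $|g|\le M$ such that
$$0\le Kg\le\tfrac12\ \text{ on }f^{-1}(b),\qquad Kg\ge1\ \text{ on }f^{-1}(1-b).$$

This is a corrected loss for the examples with label $b$. Its expectation is small where $f$ is right, and may be very large where $f$ is wrong. Below, inputs with $2n$ attributes are written $(u,v)\in X\times X$.

**Lemma 11.** Suppose a class on $2n$ attributes contains $(u,v)\mapsto f(u)$ and $(u,v)\mapsto f'(v)$, and has PAC sample complexity $m$. Then, for each $b$, either $f$ has a $b$-correction of size $2m$, or $f'$ has a $(1-b)$-correction of size $2m$.

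*Proof.* Suppose $f$ has no such correction. Then $f$ is nonconstant, since otherwise $g\equiv0$ or $g\equiv1$ would serve. We claim that there are distributions $\mu,\bar\mu$ on $f^{-1}(b)$ and $\pi$ on $f^{-1}(1-b)$ such that

$$\nu=\tfrac12(\bar\mu+\pi)\quad\text{satisfies}\quad\|(\nu-\mu)K\|\le\frac1{2m}. \tag{6}$$

If not, (1) and the minimax theorem give $\varphi=Kg$, with $|g|\le1$, such that $\langle\nu-\mu,\varphi\rangle>1/(2m)$ for all choices of $\mu,\bar\mu,\pi$. Let $a^-$ and $a^+$ be the minimum and maximum of $\varphi$ on $f^{-1}(b)$. Let $c$ be its minimum on $f^{-1}(1-b)$. Choosing point masses gives $(a^-+c)/2-a^+>1/(2m)$, that is,
$$c-a^->2(a^+-a^-)+1/m .$$
Then $(g-a^-)/(c-a^-)$ is a $b$-correction of size $2m$. This contradiction proves (6).

Suppose that $f'$ also lacks its correction. The same argument gives $\mu',\bar\mu'$ on $f'^{-1}(1-b)$ and $\pi'$ on $f'^{-1}(b)$, with $\nu'=\frac12(\bar\mu'+\pi')$ and $\|(\nu'-\mu')K\|\le1/(2m)$. Define two distributions with uniform labels and the following conditional laws of $(u,v)$.

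| | label $b$ | label $1-b$ |
|---|---|---|
| $P$ | $\mu\otimes\pi'$ | $\pi\otimes\nu'$ |
| $P'$ | $\nu\otimes\pi'$ | $\pi\otimes\mu'$ |

The label equals $f(u)$ under $P$ and $f'(v)$ under $P'$, so both are PAC instances. By (6) and its analogue, $\mathrm{TV}(\tilde P,\tilde P')\le1/(4m)$.

Each distribution contains the component $\pi\otimes\pi'$ with weight $1/4$. This component has label $1-b$ in $P$ and label $b$ in $P'$. Thus $\mathrm{err}_P(h)+\mathrm{err}_{P'}(h)\ge1/4$ for every $h$. Lemma 4, however, gives a hypothesis for which the sum is at most $1/5$. ∎

Lemma 7 turns one-sided corrections into polynomials whose values may be as large as the sample size. Markov's inequality no longer bounds the sensitivity directly, so we need a further argument. A bound of the following kind is conjectured, in stronger form, by Kothari et al. (2026); see also Pednekar and Podder (2026). The proof uses their idea of examining a maximizer of the polynomial, together with the certificates built from minimal blocks by Nisan (1991).

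**Lemma 12.** Let $f$ be a Boolean function on a cube. Suppose that, for both values of $b$, a polynomial $q_b$ of degree at most $d$ takes values in $[0,2/3]$ on $f^{-1}(b)$ and is at least $1$ elsewhere. Then $s(f)\le27d^6$.

*Proof.* Put $k=3d^2$.

*Step 1.* Suppose that $f(w)=0$, that $B_1,\dots,B_r$ are disjoint, and that $f(w^{B_J})=1$ for every nonempty $J$. Then $r\le k$, by Lemma 6(2) applied to $q_1$.

*Step 2.* Let $Q$ be a subcube on which $f$ is not identically zero. We show that fixing at most $k^2$ more coordinates forces $f=1$.

Let $w$ maximize $q_0$ on $Q$. Then $q_0(w)\ge1$ and $f(w)=1$. Call a set $B$ of free coordinates of $Q$ a *block* if it is inclusion-minimal with $f(w^B)=0$. Every block has size at most $k$, by Step 1 applied at $w^B$ to the singletons of $B$.

Take a maximal family of disjoint blocks. It has at most $k$ members, by Lemma 6(2) applied to $q_0$ at $w$. Its union $W$ thus has size at most $k^2$. Every point of $Q$ that agrees with $w$ on $W$ has value $1$, since a point of value $0$ would give a block disjoint from $W$.

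*Step 3.* Fix $x$ with $f(x)=0$, and let $Q_0$ be the whole cube. While $f$ is not identically zero on $Q_{j-1}$, use Step 2 to obtain a set $W_j$ of free coordinates and an assignment to it that forces $f=1$ in $Q_{j-1}$. Let $B_j\subseteq W_j$ be the set where this assignment differs from $x$. Obtain $Q_j$ from $Q_{j-1}$ by fixing $W_j$ as in $x$. Every $Q_j$ contains $x$, and the sets $W_j$ are disjoint.

Let $J$ be a nonempty set of completed rounds, with least element $j$. The point $x^{B_J}$ lies in $Q_{j-1}$ and carries the forcing assignment on $W_j$. Hence $f(x^{B_J})=1$. By Step 1, the process stops after $r\le k$ rounds.

Now $f$ vanishes on $Q_r$. Every sensitive coordinate at $x$ therefore lies in $W_1\cup\dots\cup W_r$, a set of size at most $k^3$. Points with $f(x)=1$ are handled by passing to $1-f$. ∎

**Theorem 13 (A concept and a complemented copy).** Suppose a class on $2n$ attributes contains $f(u)$ and $1-f(v)$, and has PAC sample complexity $m$. Then
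$$\gamma\,s(f)\le35000\,d(m)^{11}.$$

*Proof.* A $(1-b)$-correction of $1-f$ is a $b$-correction of $f$. So Lemma 11 gives a $b$-correction $g_b$ of $f$, of size $2m$, for both values of $b$.

Put $d=d(m)$. Let $x$ attain $s(f)$, and let $I$ be its set of sensitive coordinates. If the claim fails, then (5) holds with $L=27d^6$, because $48\cdot27^2<35000$. Lemma 7 gives a subcube through $x$ on which $f$ has sensitivity $L+1$. On this subcube, the polynomials $q_b=p_b+1/20$ take values in $[0,3/5]$ where $f=b$, and are at least $1$ elsewhere. This contradicts Lemma 12. ∎

### 4.3 PAC Learning of Unate Concepts

A function is *unate* if it becomes monotone after some of its variables are negated. For unate concepts we need no assumption about complements.

**Theorem 14.** Let $\mathcal C$ be a class of unate functions. Suppose a class on $2n$ attributes contains $f(u)$ and $f(v)$ for every $f\in\mathcal C$, and has PAC sample complexity $m$. Put $k=432\,d(m)^3/\gamma$. Then either every member of $\mathcal C$ has a DNF of width at most $k$, or every member has a CNF of width at most $k$.

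*Proof.* By Lemma 11, either every member has a $0$-correction of size $2m$, or every member has a $1$-correction of that size. Consider the first case; the second is symmetric.

Orient the variables of $f\in\mathcal C$ so that it is monotone. Let $x$ be a minimal true point, with support $I$. Then $f(x^U)=0$ for every nonempty $U\subseteq I$. Put $d=d(m)$. If $|I|>k$, then (5) holds with $L=3d^2$. Lemma 7 and a shift by $1/20$ give a polynomial of degree at most $d$ on a subcube of dimension $3d^2+1$. It is at least $1$ at $x$, and lies in $[0,3/5]$ at every other point of the subcube. This contradicts Lemma 6(2).

Thus the minimal true points of $f$ give a DNF of width at most $k$. ∎

For example, conjunctions and disjunctions are each learnable in polynomial time at a fixed flip rate. By Theorem 14, their union needs $\exp(\Omega(n^{1/3}))$ examples.

## 5. Loss Correction and the Characterization

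We now specialize to bit flips at a known rate $\eta\in(0,1/2)$, with $\rho=1-2\eta$ and $n\ge2$. The results of Section 4 apply with $\gamma=\eta$.

### 5.1 Upper Bounds from Existing Tools

A *statistical query of view $D$* asks for $\mathbb E_P\psi(x,y)$ up to a given tolerance, where $|\psi|\le1$ and $\psi$ depends on the label and at most $D$ attributes. We simulate such queries as in Decatur and Gennaro (1995). For a conjunction $A$ of at most $D$ literals on distinct variables, the statistic

$$\mathbf 1[y=b]\prod_{\ell\in A}\frac{\ell(z)-\eta}{\rho} \tag{7}$$

has mean $P(A(x)=1,\,y=b)$ and absolute value at most $\rho^{-D}$. A query of view $D$ is a combination of at most $2^{D+1}$ such means, with coefficients in $[-1,1]$.

**Proposition 15.** Let $s=s(\mathcal C)$ and $0<\varepsilon<1$. The class $\mathcal C$ is agnostically learnable with accuracy $\varepsilon$:

1. from $O\big((2/\rho)^{2s^2}\varepsilon^{-2}\log(2|\mathcal C|)\big)$ examples;
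2. from $O(\varepsilon^{-2}\log(2|\mathcal C|))$ examples, if $\eta s\le\varepsilon/8$;
3. in time $(n/\rho)^{O(D)}\mathrm{poly}(1/\varepsilon)$, through statistical queries of view $D$ and tolerance $2^{-D-1}\varepsilon$, if every member has decision-tree depth at most $D$, where $D\ge1$.

*Proof.* (1) Fix $f_0\in\mathcal C$ and let $\Delta=f-f_0$. The indicators of $\Delta=1$ and $\Delta=-1$ have sensitivity at most $s$. By (2), $\Delta$ has degree at most $s^2$.

Let $T_\theta$ multiply the Fourier coefficients of degree $j$ by $\theta^j$. Then $K=T_\rho$, so $g_f=T_{1/\rho}\Delta$ satisfies $Kg_f=\Delta$. For fixed $z$, the polynomial $\theta\mapsto T_\theta\Delta(z)$ has degree at most $s^2$. It is bounded by $1$ on $[-1,1]$, where it is an average of values of $\Delta$. Chebyshev's growth bound gives $|g_f|\le(2/\rho)^{s^2}$.

Output the concept that minimizes the empirical mean of $(1-2y)g_f(z)$. The claim follows from (3), Hoeffding's inequality and a union bound.

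(2) Gopalan et al. (2016, Lemma 15) prove that $\Pr[F(z)\ne F(x)]\le2\eta\,s(F)$ for every Boolean $F$ and every $x$, where $z\sim K(x,\cdot)$. For $\Delta=f-f'$, apply this to the indicator of $\Delta=\Delta(x)$. It gives $|K\Delta-\Delta|\le4\eta s\le\varepsilon/2$. By (3), clean and corrupted risk differences agree within $\varepsilon/2$. Empirical risk minimization on the corrupted data, with accuracy $\varepsilon/2$, therefore suffices.

(3) Estimate all the means (7) within $2^{-D-1}\varepsilon$. The error of a tree of depth at most $D$ is a sum of at most $2^D$ of them, one for each leaf. So the error of every such tree is known within $\varepsilon/2$.

Dynamic programming over the $n^{O(D)}$ conjunctions finds a tree of least estimated error. The value of $A$ is the minimum of its two leaf costs and, if $|A|<D$, the sums of the values of $A\wedge x_i$ and $A\wedge\neg x_i$ over unused $i$. The resulting tree is within $\varepsilon$ of every tree of depth at most $D$. ∎

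### 5.2 Which Classes Tolerate Attribute Noise

Consider a family $(\mathcal C_n)$, where $\mathcal C_n$ is a class on $n$ attributes. It is closed under *complement* if $f\in\mathcal C_n$ implies $1-f\in\mathcal C_n$. It is closed under *padding* if $f\in\mathcal C_n$ implies that $f(u)$ and $f(v)$ belong to $\mathcal C_{2n}$. Halfspaces, decision lists, and decision trees, formulas or circuits of a given polynomial size have both properties. *Quasi-polynomial* means at most $2^{(\log n)^{O(1)}}$.

**Theorem 16 (Characterization).** Fix $\eta\in(0,1/2)$.

**(a)** Let $(\mathcal C_n)$ be any family for which $\log|\mathcal C_n|$ is quasi-polynomial. Then $m_{\rm ag}(\mathcal C_n)$ is quasi-polynomial if and only if $s(\mathcal C_n)$ is polylogarithmic.

**(b)** For a family closed under complement and padding, the following are equivalent.

1. $m_{\rm pac}(\mathcal C_n)$ is quasi-polynomial.
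2. $s(\mathcal C_n)$ is polylogarithmic.
3. The members of $\mathcal C_n$ have decision trees of polylogarithmic depth.
4. The family is agnostically learnable from statistical queries of polylogarithmic view, with time and inverse tolerance quasi-polynomial in $n$ and polynomial in $1/\varepsilon$.
5. The family is agnostically learnable from corrupted examples, in time quasi-polynomial in $n$ and polynomial in $1/\varepsilon$.

*Proof.* Part (a) combines Theorem 9 and Proposition 15(1).

For part (b), apply Theorem 13 to $\mathcal C_{2n}$ and each $f\in\mathcal C_n$. This gives $1\Rightarrow2$. Since $s(f)\le s(\mathcal C_n)$, inequality (2) gives $2\Rightarrow3$. Proposition 15(3) gives $3\Rightarrow4$. Answering each query through (7), with fresh examples, gives $4\Rightarrow5$. Finally, $5\Rightarrow1$ is immediate. ∎

The size assumption in (a) is needed even without noise, because the VC dimension is $\Omega(\log|\mathcal C_n|/n)$ by Sauer's lemma.

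We also obtain statements at the polynomial scale. Call a family *hereditary* if fixing an attribute of a member of $\mathcal C_n$ always gives a member of $\mathcal C_{n-1}$.

**Corollary 17.** Let $(\mathcal C_n)$ be closed under complement and padding.

1. Suppose $\log|\mathcal C_n|$ is polynomial and $s=s(\mathcal C_n)\ge1$, and let $\eta$ depend on $n$. Then $m_{\rm pac}$ is polynomial if $\eta\le1/(80s)$. Conversely, if $m_{\rm pac}(\mathcal C_{2n})$ is polynomial at rate $\eta$, then $\eta=O(\log^{11}n/s)$.
2. Suppose the family is hereditary and $\eta$ is fixed. Then either it has bounded decision-tree depth and is agnostically learnable in polynomial time, or $m_{\rm pac}(\mathcal C_{2n})\ge\exp(\Omega(n^{1/11}))$.

For $m_{\rm ag}(\mathcal C_n)$, part 1 holds without closure assumptions, and with $\log^3n$ in place of $\log^{11}n$.

*Proof.* Part 1 and its agnostic version follow from Proposition 15(2) and Theorems 13 and 9.

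For part 2, bounded sensitivity gives the first alternative, by (2) and Proposition 15(3). Otherwise, for every $n$, some member of the family has a point with at least $n$ sensitive coordinates. Keep $n$ of them and fix the others as in that point. This gives a member of $\mathcal C_n$ of sensitivity $n$, and Theorem 13 applies. ∎

### 5.3 Discussion of the Exponents and Assumptions

Both ends of the agnostic bound are attained. The proof is in Appendix B.

**Proposition 18.** Fix $\eta\in(0,1/2)$ and $\delta\in(0,1)$. There are two-element classes of arbitrarily large sensitivity $s$ with $m_{\rm ag}\le\exp(O(s^{1/3}))$. There are also such classes with $m_{\rm ag}\ge\exp(s^{2-\delta})$.

Neither closure assumption in Theorem 16(b) can be removed. Conjunctions are closed under padding and have sensitivity $n$, yet they are PAC learnable in polynomial time (Goldman and Sloan, 1995).

For odd $n$, majority and its complement form a complement-closed class of sensitivity $(n+1)/2$. The statistic $(2y-1)\sum_i(2z_i-1)$ is bounded by $n$. Its mean is at least $\rho$ under one target and at most $-\rho$ under the other. So this class is PAC learnable from $O(n^2/\rho^2)$ examples.

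## 6. Conclusions

We have characterized distribution-free learning under random attribute noise by one combinatorial parameter. The results lead to three conclusions.

- At a fixed noise rate, the cost of attribute noise in agnostic learning is exponential in a power of the sensitivity, for every class.
- For families closed under complement and padding, realizability and unlimited computation do not enlarge what is learnable at the quasi-polynomial scale. Small-view statistical queries already achieve all of it.
- At constant accuracy and polynomial sample size, no method tolerates a noise rate more than polylogarithmically above the rate $\Theta(1/s)$ at which the noise can be ignored.

### 6.1 Limitations and Future Work

Outside hereditary families, our equivalences hold at the quasi-polynomial scale. We do not claim that the exponent $1/11$ is optimal. For PAC learning of classes that are neither unate nor closed under complement, Lemma 11 gives only a necessary condition. The upper bounds assume a known noise rate, except for Proposition 15(2).

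Erasures have infinite $\chi^2$-divergence and fall outside Definition 1. They need a different parameter, since under erasures the mass of a point can be estimated from polynomially many examples (Moitra and Saks, 2013).

## Appendix A. Related Existing Techniques

**Loss correction and duality.** The adjoint identity behind (1) is the data processing equality for risks in Iacovissi et al. (2026). They also show that a correction for attribute noise must in general depend on the whole hypothesis, as our functions $g$ do. Lemma 8 is an instance of the duality between two-point bounds and linear estimators; see Polyanskiy and Wu (2019).

**Indistinguishable instances.** Pairs of instances that agree on all small views appear in work on restricted focus of attention (Ben-David and Dichterman, 1998). Kou et al. (2026) construct two margin instances with a shared, oppositely labelled component. They conceal the difference by moment matching and Hermite contraction. Lemma 11 also uses a shared component, obtained by duality for arbitrary concepts.

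**Polynomials.** De et al. (2017) and Polyanskiy et al. (2017) obtain the cube-root exponent for a point mass by complex analysis. Theorem 9 extends that exponent to every Boolean function, with sensitivity in place of dimension. The use of a random set of coordinates to suppress high-degree terms in Lemma 7 resembles the pattern matrix method of Sherstov (2011).

## Appendix B. Proof of Proposition 18

**The exponent $1/3$.** Take $\mathcal C=\{0,\mathrm{AND}_n\}$, which has sensitivity $n$. Its risk difference is $P(1^n,0)-P(1^n,1)$. At a fixed flip rate and a small fixed accuracy, every point mass of a distribution on $n+1$ bits can be estimated from $\exp(O(n^{1/3}))$ noisy samples (De et al., 2017, Theorem 1.1). The learner flips each label at rate $\eta$, estimates these two masses, and compares them.

**The exponent $2$.** We use the separation of Bun and Thaler (2017, Section 5). For every $\beta>0$ and infinitely many $N$, there is a Boolean function $F$ on $N$ bits with the following properties. Its certificate complexity, and hence its sensitivity, is at most $N^{1/2+\beta}$. Every polynomial within $1/3$ of it has degree at least $N^{1-\beta}$.

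Take $\beta=\delta/8$. Choose $k=\Theta(\log N)$ so that
$$\frac{4\rho^{2k}}{1-\rho^{2k}}\le\frac1{12N}.$$
Let $H$ apply $F$ to the parities of $N$ disjoint blocks of $k$ bits. The class $\{0,H\}$ has sensitivity $s$ with $k\le s\le kN^{1/2+\beta}$. Let $m$ be its agnostic sample complexity. Lemma 8 gives $g$ with $|g|\le2m$ and $|Kg-H|\le1/5$.

Let $\bar g(w)$ be the average of $g$ over the strings with block parities $w$. Draw $x$ uniformly among the strings with block parities $u$, and corrupt it to $z$. The parities of $z$ are those of $x$, flipped independently at rate $(1-\rho^k)/2$. Given its parities, $z$ is uniform. Writing $K'$ for the kernel with this flip rate, we obtain
$$K'\bar g(u)=\mathbb E\,Kg(x),\qquad\text{and so}\qquad|K'\bar g-F|\le1/5 .$$

By Example 2 and the choice of $k$, the kernel $K'$ has level $12N$. Lemma 7 therefore applies with $I=[N]$ and $t=N$. It gives a polynomial of degree at most $d(m)$ within $1/4$ of $F$ on the whole cube. Hence $d(m)\ge N^{1-\beta}$. Since $(1/2+\beta)(2-\delta)<1-\beta$, we get $m\ge\exp(s^{2-\delta})$ for large $N$. ∎
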